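# Equilibrium selection by small noise in linear-quadratic games between graphon teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game between two graphon teams introduced by Xu, Gou and Huang, a team's dynamics involve only the mean state of its rival, yet the feedback equilibrium generally uses more of the rival's profile. We ask what is played when only the mean can be seen. We consider weak coupling, positive terminal weights, no cross control weights, rank-one noises that act on the means, and affine strategies with memory. For regular graphons, the feedback equilibrium is the only equilibrium, whatever the covariances. For graphons with infinitely many main eigenvalues, under nondegeneracy conditions on the coefficients and initial states, the covariances decide the outcome. Every feasible cost pair near the uncoupled costs, including that of full cooperation, is then approximated by the unique equilibrium for a suitable, arbitrarily small noise. The proof rests on a completeness theorem for Riccati propagators as functions of both time variables.

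## 1 Introduction

Fix $T>0$, and put $\mathcal H=L^2[0,1]$ and $\Delta=\{(t,s):0\le s\le t\le T\}$. We write $\mathbf 1\in\mathcal H$ for the constant function and $\bar x=\langle x,\mathbf 1\rangle$ for the mean of $x\in\mathcal H$. Throughout, $\{i,j\}=\{1,2\}$.

Following Xu, Gou and Huang [1], consider two teams with $\mathcal H$-valued states
$$
dx^i_t=\big(\mathcal A_ix^i_t+u^i_t+\varepsilon F_im^j_t\mathbf 1\big)dt+\sigma_ig_i\,dw^i_t,\qquad m^i_t=\bar x^i_t,\qquad \mathcal A_i=A_iI+D_iM_i. \tag{1.1}
$$
Here $M_i$ is a graphon operator, $x_0^i$ is deterministic, $\sigma_i>0$, and $w^1,w^2$ are independent real Brownian motions. The noise $g_iw^i$ is a $Q$-Wiener process with rank-one covariance $g_i\otimes g_i$, normalized by $\bar g_i=1$. The costs are
$$
J^i=\frac12\mathbb E\Big[\int_0^T\big(\langle\mathcal Q_ix^i_t,x^i_t\rangle+\|u^i_t\|^2\big)dt+\bar Q_{if}\|x^i_T\|^2\Big],\qquad \mathcal Q_i=\bar Q_i(I-\Gamma_iM_i)^2,
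$$
with $\bar Q_i\ge0$ and $\bar Q_{if}>0$. This is the model of [1] with $R_{12}=R_{21}=0$ and $B_i\neq0$, rescaled so that $B_i=R_{ii}=1$. Let $\mathcal U$ be the space of square-integrable $\mathcal H$-valued processes that are progressive for the filtration $(\mathcal F_t)$ of $(w^1,w^2)$.

Suppose that team $i$ observes its own state and the rival's mean $m^j$. By (1.1), it then knows $w^i$. An *affine strategy* is a rule
$$
u^i_t=U^i_0(t)+\sigma_i\int_0^tU_1^i(t,s)\,dw^i_s+\int_0^tU_2^i(t,s)\,dm^j_s,
$$
where $U_0^i\in L^2(0,T;\mathcal H)$ and $U_1^i,U_2^i\in L^2(\Delta;\mathcal H)$ are deterministic.

**Problem 1.1.** Find a pair of affine strategies such that neither team can lower its cost by any control in $\mathcal U$ while the other keeps its strategy.

The equilibrium of [1] is a feedback of both complete profiles, and its gains do not involve the noise. We show that Problem 1.1 can behave very differently. Call $M$ *regular* if $M\mathbf 1$ is constant. As in graph theory [10], call an eigenvalue *main* if it has an eigenfunction with nonzero mean.

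For regular graphons and small $\varepsilon$, Problem 1.1 returns the equilibrium of [1] (Theorem 2.1). Suppose instead that both graphons have infinitely many main eigenvalues. For small $\varepsilon\ne0$, and under the nondegeneracy conditions (H1)–(H3) below, the choice of $g_1,g_2$ can bring the *unique* solution arbitrarily close to any feasible cost pair in a neighbourhood of the uncoupled costs (Theorem 3.1). The neighbourhood does not depend on $\varepsilon$, and the noise may be as small as one wishes.

Such graphons can be arbitrarily close to constants. For example, if $M(\alpha,\alpha')=c+c'\min(\alpha,\alpha')$ with $c'\ne0$, then $M^n\mathbf 1$ is a polynomial of degree $2n$, so $\mathbf 1$ is not a finite sum of eigenfunctions.

Several lines of earlier work are related. Başar [2] showed that memory creates many equilibria in deterministic differential games. Adding nondegenerate noise to a fully observed state is the classical way to single out the feedback equilibrium [3, Chapter 6]. Başar and Srikant [4] studied weakly coupled games with imperfect measurements. The incentive at work below, to disguise an action as noise, is the signal jamming of Fudenberg and Tirole [5]. Linear signalling equilibria of Gaussian games are studied in [6], and Babichenko [7] describes such equilibria through deterministic impulse responses, as we do in Proposition 2.1.

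Closest in spirit to Theorem 3.1 are the finite-horizon folk theorem of Fudenberg and Maskin [8] and the structure theorem of Weinstein and Yildiz [9]. They obtain prescribed outcomes by introducing other payoff types or by perturbing belief hierarchies. Here the costs are fixed and commonly known, and only the time-independent direction of an additive noise is chosen. We know of no earlier result of this kind for differential games.

Section 2 reduces Problem 1.1 to equations for Volterra kernels and treats regular graphons. Section 3 proves the selection theorem and the completeness theorem behind it. Section 4 concludes.

## 2 Two-team Nash equilibrium with observed means

We identify a kernel $\beta\in L^2(\Delta)$ with its Volterra operator, and products of kernels mean compositions. Such an operator is quasinilpotent, so $I+\beta$ has an inverse of the same form. The letters $c,C$ denote positive constants that may change from line to line.

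Write $dm^i=\mu^i\,dt+\sigma_i\,dw^i$. If team $i$ uses an affine strategy, variation of constants gives
$$
\mu^i_t=n_i(t)+\sigma_i\int_0^t\alpha_i(t,s)\,dw^i_s+\int_0^t\beta_i(t,s)\,dm^j_s, \tag{2.1}
$$
with square-integrable coefficients that depend only on that strategy. Whether the rival uses an affine strategy or a control in $\mathcal U$, the pair $(\mu^1,\mu^2)$ solves a linear Volterra equation. Hence the play is well defined. We call $\beta_i$ the *reaction kernel* of team $i$, and set
$$
\kappa_i(t,s)=\varepsilon\int_s^t\beta_i(r,s)\,dr .
$$

We first solve a deterministic problem for one team. Put
$$
\Lambda_i(x,u)(t)=u(t)+\bar Q_{if}x(T)+\int_t^T(\mathcal Q_ix-\mathcal A_iu)\,dr .
$$
For $\xi\in\mathcal H$ and scalar functions $f,\phi\in L^2(s,T)$, consider
$$
\dot x=\mathcal A_ix+u+f\mathbf 1,\qquad x(s)=\xi,\qquad \Lambda_i(x,u)+\phi\mathbf 1=0. \tag{2.2}
$$
This is the optimality system of a team that is forced by $f$ and pays the extra charge $\int\phi\,d\bar x$.

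Let $P_i$ solve $\dot P_i+2\mathcal A_iP_i-P_i^2+\mathcal Q_i=0$ with $P_i(T)=\bar Q_{if}I$, and let $\Phi_i(t,s)=\exp\int_s^t(\mathcal A_i-P_i)\,dr$. These operators are functions of $M_i$ and lie between $cI$ and $CI$. Substituting $u=-P_ix-\pi-\phi\mathbf 1$ shows that (2.2) has exactly one solution:
$$
\begin{aligned}
\pi(t)&=\int_t^T\Phi_i(r,t)\big[f(r)P_i(r)+\phi(r)(\mathcal A_i-P_i(r))\big]\mathbf 1\,dr,\\
x(t)&=\Phi_i(t,s)\xi+\int_s^t\Phi_i(t,r)\big[(f-\phi)(r)\mathbf 1-\pi(r)\big]dr,\qquad u=-P_ix-\pi-\phi\mathbf 1 .
\end{aligned} \tag{2.3}
$$
Consequently $(\dot{\bar x},\bar u)=d_i[\xi](\cdot,s)+\mathcal S^i_s(f,\phi)$, where
$$
d_i[\xi](t,s)=\big(\langle\partial_t\Phi_i(t,s)\xi,\mathbf 1\rangle,\ -\langle P_i(t)\Phi_i(t,s)\xi,\mathbf 1\rangle\big)
$$
and $\mathcal S^i_s$ is a linear operator satisfying, uniformly in $s$,
$$
\|\mathcal S^i_s(f,\phi)-(f-\phi,-\phi)\|_\infty\le C(\|f\|_1+\|\phi\|_1). \tag{2.4}
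$$

Under a pair of affine strategies we can expand
$$
u^i_t=u^{i,0}(t)+\sum_{k=1}^2\sigma_k\int_0^tu^{i,k}(t,s)\,dw^k_s, \tag{2.5}
$$
and likewise $x^i$, $m^i$ and $\mu^i$. Set $Y^{i,k}=(\mu^{i,k},\bar u^{i,k})$ for $k=0,1,2$. The means are recovered from
$$
m^{i,0}(t)=m^i_0+\int_0^t\mu^{i,0}dr,\qquad m^{i,k}(t,s)=1_{i=k}+\int_s^t\mu^{i,k}(r,s)\,dr\quad(k=1,2).
$$

**Proposition 2.1.** *Let $d_i=d_i[g_i]$. The solutions of Problem 1.1 correspond one-to-one to the square-integrable solutions $(\beta,Y)$ of the following equations, in which $i,k\in\{1,2\}$:*
$$
Y^{i,k}(\cdot,s)=1_{i=k}\,d_i(\cdot,s)+\mathcal S^i_s\big(\varepsilon F_im^{j,k}(\cdot,s),\,-F_i\kappa_j^*\bar u^{i,k}(\cdot,s)\big)\quad\text{for a.e. }s, \tag{2.6}
$$
$$
\beta_i=\mu^{i,j}-\beta_i\mu^{j,j}, \tag{2.7}
$$
$$
Y^{i,0}=d_i[x^i_0](\cdot,0)+\mathcal S^i_0\big(\varepsilon F_im^{j,0},\,-F_i\kappa_j^*\bar u^{i,0}\big). \tag{2.8}
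$$
*In particular, the kernels in (2.5) do not depend on $\sigma_1,\sigma_2$.*

*Proof.* Suppose that team $i$ deviates and its state changes by $v$, with $v_0=0$. By (2.1), $\varepsilon m^j$ changes by $\kappa_j\dot{\bar v}$. The change of control is therefore
$$
\dot v-\mathcal A_iv-F_i(\kappa_j\dot{\bar v})\mathbf 1,
$$
and the deviations are parametrized by $\dot v\in\mathcal U$. The cost $J^i$ is convex in $v$, and its first variation is
$$
\mathbb E\int_0^T\big\langle\Lambda_i(x^i,u^i)-F_i(\kappa_j^*\bar u^i)\mathbf 1,\ \dot v\big\rangle dt .
$$
Thus team $i$ plays a best response if and only if
$$
\mathbb E\big[\Lambda_i(x^i,u^i)(t)-F_i(\kappa_j^*\bar u^i)(t)\mathbf 1\,\big|\,\mathcal F_t\big]=0\quad\text{for a.e. }t .
$$
The expression in brackets involves only times in $[t,T]$. After inserting (2.5), the condition says that this expression vanishes for $(x^{i,0},u^{i,0})$ on $[0,T]$, and for $(x^{i,k},u^{i,k})(\cdot,s)$ on $[s,T]$ for a.e. $s$. Since $x^{i,k}(s,s)=1_{i=k}g_i$, these are systems of the form (2.2). They give (2.6) and (2.8). Comparing the coefficients of $dw^j$ in (2.1) gives (2.7).

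Conversely, let $(\beta,Y)$ solve (2.6)–(2.8). Formula (2.3) determines $x^{i,k}$ and $u^{i,k}$, and the resulting processes solve (1.1). Exactly one pair of affine strategies generates them, namely the pair defined by
$$
u^{i,j}=U_2^i(I+\mu^{j,j}),\qquad u^{i,i}=U_1^i+U_2^i\mu^{j,i},\qquad u^{i,0}=U^i_0+U_2^i\mu^{j,0}.
$$
Its reaction kernels are $\mu^{i,j}(I+\mu^{j,j})^{-1}=\beta_i$. Hence both best response conditions hold. ∎

We shall use (2.6)–(2.7) for arbitrary data $d=(d_1,d_2)\in L^2(\Delta)^4$, whether or not they come from a noise. For given $\beta$, $k$ and $s$, equation (2.6) has the form $Y=\mathcal T_sY+(\text{known terms})$ in $L^2(s,T)^4$. Equation (2.8) has the same linear part $\mathcal T_0$.

Let $\|\cdot\|_{(s)}$ denote the $L^2$ norm of a kernel on $\Delta\cap[s,T]^2$. By (2.4), $\|\mathcal T_s\|\le C(|\varepsilon|+\|\kappa\|_{(s)})$, and $\mathcal T_s$ is linear in $(\varepsilon,\kappa)$. Fix $\rho_0>0$ such that $\|\mathcal T_s\|\le\frac12$ whenever $|\varepsilon|\le\rho_0$ and $\|\kappa\|_\infty\le\rho_0$.

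**Lemma 2.1.** *Suppose that $\beta^\circ$ solves (2.6)–(2.7) for $(\varepsilon^\circ,d^\circ)$, with $|\varepsilon^\circ|\le\rho_0$ and $\|\kappa^\circ\|_\infty\le\rho_0$. Then, for $(\varepsilon,d)$ near $(\varepsilon^\circ,d^\circ)$ in $\mathbb R\times L^2(\Delta)^4$, system (2.6)–(2.8) has exactly one square-integrable solution. This solution is continuous in $(\varepsilon,d)$ at $(\varepsilon^\circ,d^\circ)$.*

*Proof.* Choose $r>0$ such that $\|\mathcal T_s\|\le\frac34$ whenever $|\varepsilon-\varepsilon^\circ|\le r$ and $\|\beta-\beta^\circ\|_{(s)}\le2r$. For such $\beta$, equation (2.6) determines $Y(\cdot,s)$, with norm at most $C(1+\|d(\cdot,s)\|)$. Equation (2.7) then reads $\beta(\cdot,s)=\mathcal G(\beta)(\cdot,s)$. For two such kernels, the resolvent identity gives
$$
\|\mathcal G(\beta)(\cdot,s)-\mathcal G(\beta')(\cdot,s)\|\le\ell(s)\|\beta-\beta'\|_{(s)},\qquad \ell(s)=C(1+\|d(\cdot,s)\|). \tag{2.9}
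$$
Moreover, $\|\mathcal G(\beta^\circ)-\beta^\circ\|\le C(|\varepsilon-\varepsilon^\circ|+\|d-d^\circ\|)$.

Put $L(s)=\int_s^T\ell^2dt$, which is bounded uniformly for $d$ near $d^\circ$. By (2.9) and Fubini's theorem, $\mathcal G$ has Lipschitz constant $\frac12$ in the norm
$$
\Big(\int_0^Te^{-4L(s)}\|\beta(\cdot,s)\|^2ds\Big)^{1/2}.
$$
For $(\varepsilon,d)$ close enough to $(\varepsilon^\circ,d^\circ)$, it maps the ball of radius $re^{-2L(0)}$ about $\beta^\circ$ in this norm into itself. This gives a fixed point $\beta$ with $\|\beta-\beta^\circ\|\le r$, and $\beta\to\beta^\circ$ as $(\varepsilon,d)\to(\varepsilon^\circ,d^\circ)$. Equations (2.6) and (2.8) then determine $Y$ continuously.

Let $\beta'$ be any other solution, and put $n(s)=\|\beta'-\beta\|_{(s)}^2$. This function is continuous and nonincreasing, with $n(T)=0$. On the interval where $n\le r^2$, (2.9) gives $n(s)\le\int_s^T\ell^2n\,dt$, so $n=0$ there by Gronwall's lemma. By continuity, that interval is all of $[0,T]$. ∎

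**Theorem 2.1.** *For any $g_1,g_2$ there is $\varepsilon_1>0$ such that Problem 1.1 has exactly one solution for $|\varepsilon|\le\varepsilon_1$. If both graphons are regular, then $\varepsilon_1$ can be chosen independently of $g_1,g_2$, and the solution is the feedback equilibrium of [1].*

*Proof.* For $\varepsilon=0$, the kernel $\beta=0$ solves (2.6)–(2.7). The first claim follows from Lemma 2.1 and Proposition 2.1.

If $M_i$ is regular, then $\mathbf 1$ is an eigenfunction of $P_i$ and $\Phi_i$. Thus $d_i[g_i]=d_i[\mathbf 1]$, and $\varepsilon_1$ is independent of $g_1,g_2$.

For small $\varepsilon$, the coupled Riccati equations of [1] have a solution $(\Pi^1,\Pi^2)$ on $[0,T]$ by [1, Theorem 3.2]. The feedbacks $u^i=-2\Pi^i_{ii}x^i-2\Pi^i_{ij}x^j$ are best responses to each other by [1, Proposition 2.1 and Theorem 2.1]. Apply to $x^j$ the reflection that fixes $\mathbf 1$ and reverses $\mathbf 1^\perp$. It leaves the Riccati equations invariant, so uniqueness for ordinary differential equations gives $\Pi^i_{ij}=0$ on $\mathbf 1^\perp$. The feedback of team $i$ therefore uses only $(x^i,m^j)$. Solving (1.1) for $x^i$ turns it into an affine strategy. ∎

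**Remark 2.1.** Differentiating the Riccati equations of [1] twice at $T$ gives, for $v\perp\mathbf 1$,
$$
\Pi^i_{ij}(t)v=\tfrac14\varepsilon F_iD_j\bar Q_{if}(T-t)^2\langle M_j\mathbf 1,v\rangle\mathbf 1+O((T-t)^3).
$$
So when $\varepsilon F_iD_j\ne0$, the feedback of team $i$ is a function of $(x^i,m^j)$ only if $M_j$ is regular.

## 3 Selection of equilibria by the noise covariance

Let $u^i_\circ(t)=-P_i(t)\Phi_i(t,0)x^i_0$ be the optimal control of team $i$ without coupling or noise, and let $J^i_\circ$ be its cost. We assume the following for $i=1,2$.

- **(H1)** $D_iF_i\ne0$, and $M_i$ has infinitely many main eigenvalues.
- **(H2)** The mean effort $\bar u^i_\circ$ has no zero on $[0,T]$.
- **(H3)** $\bar Q_{if}$ lies outside the at most countable set $\mathcal E(A_i,D_i,\bar Q_i,\Gamma_i)$ of Lemma 3.1.

Condition (H2) holds when $x_0^i$ is close to a nonzero constant. Condition (H3) holds whenever
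$$
\bar Q_{if}(D_i^2+\bar Q_i\Gamma_i^2)\ge\bar Q_i\Gamma_i(A_i\Gamma_i+D_i),
$$
and in particular when $\Gamma_i=0$.

A pair $(V^1,V^2)$ is *feasible* if it is the cost pair of some deterministic controls in the model without noise. For $\phi=(\phi^1,\phi^2)\in L^2(0,T)^2$, let $(x_\phi,u_\phi)$ solve (1.1) without noise, together with
$$
\Lambda_i(x^i,u^i)+\phi^i\mathbf 1=0,\qquad i=1,2 .
$$
By (2.3) and a Neumann series, this solution exists and is unique for small $\varepsilon$, and
$$
\|u^i_\phi-u^i_\circ\|_\infty\le C(|\varepsilon|+\|\phi\|_\infty). \tag{3.1}
$$

**Theorem 3.1.** *Assume (H1)–(H3). There are $\varepsilon_0,c_0,c_1>0$ such that the following holds for all $0<|\varepsilon|\le\varepsilon_0$ and $\eta>0$.*

*(i) Suppose that $|\phi^i(t)|\le c_0(T-t)$ for $i=1,2$. Then there are $g_1,g_2$ for which Problem 1.1 has exactly one solution for all $\sigma_1,\sigma_2>0$. For all sufficiently small $\sigma_1,\sigma_2$, this solution satisfies*
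$$
\mathbb E\int_0^T\|u^i_t-u^i_\phi(t)\|^2dt<\eta,\qquad i=1,2.
$$

*(ii) Suppose that $(V^1,V^2)$ is feasible and $V^i\le J^i_\circ+c_1$ for $i=1,2$. Then there are $g_1,g_2$ for which Problem 1.1 has exactly one solution for all $\sigma_1,\sigma_2>0$. For all sufficiently small $\sigma_1,\sigma_2$, its costs satisfy $|J^i-V^i|<\eta$ for $i=1,2$.*

**Remark 3.1.** Without noise, the costs of the minimizer of $J^1+J^2$ tend to $(J^1_\circ,J^2_\circ)$ as $\varepsilon\to0$, and so do the costs of the equilibrium of [1]. For small $\varepsilon$, part (ii) therefore covers full cooperation and every feasible improvement on that equilibrium. It also covers outcomes in which both teams waste an amount independent of $\varepsilon$. The directions $g_i$ depend on $\varepsilon$, on $\eta$ and on the target.

The noise enters Proposition 2.1 only through the kernels $d_i[g_i]$. We prepare the proof of Theorem 3.1 by showing that these kernels are essentially arbitrary, although they have two time variables and $g_i$ has none. The team index is dropped for now.

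**Theorem 3.2.** *Suppose that $D\neq0$, that $\bar Q_f\notin\mathcal E$, and that $M$ has infinitely many main eigenvalues. Then $\{d[g]:\bar g=1\}$ is dense in $L^2(\Delta)^2$.*

For a spectral parameter $\lambda$, put
$$
a=A+D\lambda,\qquad\gamma^2=a^2+\bar Q(1-\Gamma\lambda)^2,\qquad h=\bar Q_f-a .
$$
Completing the square gives a real affine change of variable $\lambda\mapsto z$ such that
$$
\gamma^2=z^2+\gamma_0^2,\qquad a=a_0+bz,\qquad h=h_0-bz,
$$
where
$$
b=\frac{|D|}{\sqrt{D^2+\bar Q\Gamma^2}}\in(0,1],\qquad a_0=\frac{\bar Q\Gamma(A\Gamma+D)}{D^2+\bar Q\Gamma^2},\qquad h_0=\bar Q_f-a_0,\qquad\gamma_0\ge|a_0| .
$$
Note that $b=1$ implies $h_0=\bar Q_f>0$. Define the entire function
$$
y(z,\tau)=\cosh\gamma\tau+h\,\frac{\sinh\gamma\tau}{\gamma}.
$$
With primes denoting time derivatives, $y''=\gamma^2y$, $y(z,0)=1$ and $y'(z,0)=h$. For real $z$ and $\gamma\geq0$ we have $\gamma+h\ge\bar Q_f$, and hence
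$$
y(z,\tau)\ge e^{-\gamma\tau}+\bar Q_f\frac{\sinh\gamma\tau}\gamma>0. \tag{3.2}
$$

**Lemma 3.1.** *Let $D\ne0$. There is an at most countable set $\mathcal E=\mathcal E(A,D,\bar Q,\Gamma)\subset\{q:0<q<a_0\}$ such that, if $\bar Q_f\notin\mathcal E$, all zeros of $y(\cdot,\tau)$ are simple for every $\tau>0$.*

*Proof.* Let $y(z,\tau)=0$ with $\tau>0$. By (3.2), $z$ is not real. Integration by parts gives
$$
-h=\int_0^\tau|y'|^2dr+\gamma^2\int_0^\tau|y|^2dr.
$$
Taking imaginary parts, we get $b=2\operatorname{Re}z\int_0^\tau|y|^2dr$. Thus
$$
\operatorname{Re}z>0,\qquad \operatorname{Im}z\ne0,\qquad\gamma^2\notin\mathbb R. \tag{3.3}
$$
Put
$$
\Xi=\gamma^2-h^2=(1-b^2)z^2+2bh_0z+\gamma_0^2-h_0^2,\qquad \Theta=b\gamma_0^2+h_0z-\tau z\,\Xi .
$$
Since $\gamma^2y^2-y'^2$ is constant in time, $\Xi=-y'(z,\tau)^2\neq0$.

Near this point, the smooth hypersurface $\{y=0\}$ in the variables $(z,\tau,h_0)$ is given by $e^{2\gamma\tau}=(h-\gamma)/(h+\gamma)$. Logarithmic differentiation shows that its tangent space is
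$$
\gamma^2(\Xi\,d\tau+dh_0)=\Theta\,dz. \tag{3.4}
$$
The zero is therefore multiple exactly when $\Theta=0$, that is, when
$$
\tau\,\Xi=h_0+b\gamma_0^2/z. \tag{3.5}
$$
Taking imaginary parts in (3.5) gives
$$
2\tau\big((1-b^2)\operatorname{Re}z+bh_0\big)=-b\gamma_0^2/|z|^2 .
$$
If $h_0\ge0$, the left side is positive, so no multiple zero exists.

Now let $h_0<0$. Then $\gamma_0\geq a_0>0$, and (3.5) shows that $\Xi$ is not real at a multiple zero. We claim that the triples $(z,\tau,h_0)\in\mathbb C\times(0,\infty)\times(-a_0,0)$ at which multiple zeros occur are isolated, and hence countable.

Otherwise one such triple is a limit of others. A subsequence of the normalized differences converges to a nonzero vector $(dz,d\tau,dh_0)$ with $d\tau$ and $dh_0$ real. By (3.4), $\Xi\,d\tau+dh_0=0$, so $d\tau=dh_0=0$. Since $\Theta$ vanishes at all these triples, it follows that $\partial_z\Theta=0$. But $\Theta$ is a nonzero real polynomial in $z$ of degree at most three, so it has no nonreal double root. This contradiction proves the claim. ∎

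The next proof uses the classical duality method of rational approximation through Cauchy integrals. Its last step is a two-fold completeness statement in the sense of Keldysh, which we prove directly.

*Proof of Theorem 3.2.* On the eigenspace of $\lambda$ we have
$$
P(t)=a+\frac{y'(z,T-t)}{y(z,T-t)},\qquad\Phi(t,s)=\frac{y(z,T-t)}{y(z,T-s)}.
$$
Let $g_\lambda$ be an eigenfunction for a main eigenvalue $\lambda$, with $\bar g_\lambda=1$. In the variables $r=T-t\le\tau=T-s$,
$$
d[g_\lambda]=-\frac{\big(y'(z,r),\ y'(z,r)+a\,y(z,r)\big)}{y(z,\tau)} .
$$
It suffices to show that the vectors $(1,d[g_\lambda])$ span a dense subspace of $\mathbb R\oplus L^2(\Delta)^2$. Indeed, we can then approximate $(1,d)$ and divide by the first coordinate.

So let $\nu_0\in\mathbb R$ and square-integrable functions $\nu_1,\nu_2$ be given, and define
$$
N(z,\tau)=\int_0^\tau\big[\nu_1(r,\tau)y'(z,r)+\nu_2(r,\tau)\,a\,y(z,r)\big]dr,\qquad
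\Psi(z)=\nu_0+\int_0^T\frac{N(z,\tau)}{y(z,\tau)}\,d\tau .
$$
Assume that $\Psi$ vanishes at every point corresponding to a main eigenvalue. We must prove that $\nu_0$, $\nu_1$ and $\nu_2$ vanish. The function $\Psi$ is holomorphic outside the closed set
$$
Z=\{z:\ y(z,\tau)=0\text{ for some }\tau\in[0,T]\},
$$
which does not meet $\mathbb R$.

*Step 1: $\Psi=0$ outside $Z$.* Let $y(z_0,\tau_0)=0$ with $\tau_0\in(0,T]$. The function $y(z_0,\cdot)$ has no other zero in $[0,T]$. Otherwise $\gamma^2$ would be a Dirichlet eigenvalue of $d^2/dr^2$ on an interval, contrary to (3.3).

Both partial derivatives of $y$ are nonzero at $(z_0,\tau_0)$. Hence there is a conformal map $\omega$ on a disc $U$ centred at $\tau_0$, with $\omega(\tau_0)=z_0$ and $y(\omega(w),w)=0$. After shrinking $U$,
$$
y(\omega(w),\tau)=(\tau-w)\,e(w,\tau), \tag{3.6}
$$
where $e$ is holomorphic and bounded away from zero on $U\times[0,T]$. In particular, $Z\cap\omega(U)=\omega(U\cap[0,T])$. So $Z$ is locally a single analytic arc, with a free end where $\tau_0=T$.

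Along such an arc, (3.4) gives $dz/d\tau=\gamma^2\Xi/\Theta$. Since $\Xi$ is a nonconstant polynomial, this is $O(|z|)$ for large $z$, uniformly in $\tau\in[\tau_0,T]$. The arc therefore stays bounded as $\tau$ increases, and it continues to its free end at $\tau=T$.

Its two sides can thus be joined in $\mathbb C\setminus Z$ by a path that follows the arc and turns round this end. It follows that every point of $\mathbb C$ has a neighbourhood meeting exactly one component of $\mathbb C\setminus Z$. Hence $\mathbb C\setminus Z$ is connected. The zeros of $\Psi$ accumulate at the real point corresponding to $\lambda=0$, so $\Psi$ vanishes identically.

*Step 2: $N(\cdot,\tau)$ is a multiple of $y(\cdot,\tau)$.* Put $G(w,\tau)=N(\omega(w),\tau)/e(w,\tau)$, and let $U'$ be a smaller concentric disc. By (3.6), $\Psi(\omega(w))$ differs from
$$
\int_{U'\cap[0,T]}\frac{G(\tau,\tau)}{\tau-w}\,d\tau
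$$
by a function holomorphic in $U'$. The jump of this Cauchy integral across the real axis is $2\pi\mathrm i\,G(\tau,\tau)$ almost everywhere. By Step 1, $G(\tau,\tau)=0$ almost everywhere.

Countably many sets $\omega(U')$ cover $Z$. Thus, for a.e. $\tau$, the function $N(\cdot,\tau)$ vanishes at all zeros of $y(\cdot,\tau)$. Fix such a $\tau$. By Lemma 3.1, $R=N(\cdot,\tau)/y(\cdot,\tau)$ is entire. It has exponential type, because an entire quotient of two functions of exponential type does [11].

On the real axis, (3.2) gives $R=O(|z|^2)$. Far out on the imaginary axis, $\gamma$ is imaginary and $|y(z,\tau)|\ge b/2$, while $N=o(|z|)$ by the Riemann–Lebesgue lemma. The Phragmén–Lindelöf principle in the four quadrants shows that $R$ is a polynomial. It is $o(|z|)$ on the imaginary axis, so it is constant.

*Step 3: conclusion.* Suppress $\tau$ and put $\tilde\nu=\nu_1-R$. Since $y(z,\tau)=1+\int_0^\tau y'dr$, Step 2 gives
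$$
\int_0^\tau(\tilde\nu\,y'+\nu_2\,a\,y)\,dr=R\qquad\text{for all }z. \tag{3.7}
$$
The functions $\mathsf C=\cosh\gamma r$ and $\mathsf S=\gamma^{-1}\sinh\gamma r$ are even in $z$, and
$$
y'=\gamma^2\mathsf S+h_0\mathsf C-bz\,\mathsf C,\qquad
ay=a_0\mathsf C+(a_0h_0-b^2z^2)\mathsf S+bz\big(\mathsf C+(h_0-a_0)\mathsf S\big).
$$
Let $\mathcal V\nu(r)=\int_r^\tau\nu$. For integrals over $[0,\tau]$ we have
$$
\int\nu\,\mathsf S=\int(\mathcal V\nu)\,\mathsf C,\qquad\int\nu\,\mathsf C=\int\nu+\gamma^2\int(\mathcal V\nu)\,\mathsf S .
$$
The cosine and sine transforms are injective. The odd part of (3.7) therefore gives
$$
\tilde\nu=\nu_2+(h_0-a_0)\mathcal V\nu_2 .
$$
With $k=h_0\tilde\nu+a_0\nu_2+(a_0h_0+b^2\gamma_0^2)\mathcal V\nu_2$, the even part gives
$$
R=\int k,\qquad\tilde\nu-b^2\nu_2+\mathcal Vk=0 .
$$
Eliminating $\tilde\nu$ and $k$, we obtain
$$
\big[(1-b^2)I+2h_0\mathcal V+(h_0^2+b^2\gamma_0^2)\mathcal V^2\big]\nu_2=0 .
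$$
This polynomial in $\mathcal V$ is nonzero, since $b=1$ implies $h_0>0$. The operator $\mathcal V$ has no eigenvalues, so $\nu_2=0$. Then $\tilde\nu=0$, $R=0$ and $\nu_1=0$. This holds for a.e. $\tau$, and finally $\nu_0=\Psi=0$. ∎

We can now prove the selection theorem. The idea is to let a surprise in one team's mean announce a large movement of that mean just before $T$. The rival prepares for this movement, and its preparation charges the first team at the prescribed rate $\phi$.

*Proof of Theorem 3.1(i).* By (H2) and (3.1), we may take $c_0$ and $\varepsilon_0\le\rho_0$ so small that each $\bar u^i_\phi$ has constant sign and $c\le|\bar u^i_\phi|\le C$. Fix $\delta\in(0,T)$. No constant below depends on $\delta$, $\varepsilon$ or $\phi$.

*Step 1: the response to an announced movement.* Let $\kappa\in L^\infty(\Delta)^2$ satisfy $\|\kappa\|_\infty\le\rho$, where $\rho\le\rho_0$ is small. By (2.4) and a Neumann series, for each bounded function $m$ on $[s,T]$ the equation
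$$
(\mu,\bar u)=\mathcal S^i_s(F_im,\,-F_i\kappa_j^*\bar u) \tag{3.8}
$$
has a unique bounded solution, and $\|\bar u\|_\infty\le C\|m\|_1$. Write $\mathcal B^i_sm=\mu$, extended by zero before time $s$. Again by (2.4),
$$
\|\mathcal B_s^im-F_im\|_\infty\le C\|m\|_1,\qquad\|\mathcal B^i_s[\kappa]m-\mathcal B^i_s[\kappa']m\|_\infty\le C\|\kappa-\kappa'\|_\infty\|m\|_1. \tag{3.9}
$$
Let $H_r$ be the indicator function of $[r,T]$, and set
$$
L_i(t,s)=\int_s^t(\mathcal B^i_sH_s)(t')\,dt'.
$$
For $s<T-\delta$, define also
$$
\chi_i(\cdot,s)=\delta^{-2}\int_{T-\delta}^T\big(\mathcal B^i_sH_r-\mathcal B^i_rH_r\big)dr,\qquad K_i(t,s)=\int_s^t\chi_i(t',s)\,dt',
$$
and let both vanish for $s\ge T-\delta$.

In $\chi_i$ the terms $F_iH_r$ cancel, and $\|H_r\|_1\le\delta$. So (3.9) gives $|\chi_i|\le C$. It also shows that $K_i(t,s)$ and $L_i(t,s)$ are bounded by $C(t-s)$, and are Lipschitz in $\kappa$ with constant $C(t-s)$.

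For $\kappa=0$, formula (2.3) gives
$$
\int_s^t\big(\mathcal B^i_sH_r-\mathcal B^i_rH_r\big)dt'
=-F_i\int_s^{t\wedge r}\!\!\int_r^T\big\langle\Phi_i(t,t')\Phi_i(t'',t')P_i(t'')\mathbf 1,\mathbf 1\big\rangle\,dt''dt' .
$$
The integrand is at least $c$. If $s<T-\delta$ and $r\ge T-\delta/2$, then $t\wedge r-s\ge(t-s)/2$. Hence $-K_i(t,s)/F_i\ge c(t-s)$. By the Lipschitz bound, we can fix $\rho$ so small that this persists, with a smaller $c$, for all $\|\kappa\|_\infty\le\rho$. Therefore
$$
\Big|\int_s^TK_i(t,s)\,\bar u^j_\phi(t)\,dt\Big|\ge c(T-s)^2,\qquad s<T-\delta. \tag{3.10}
$$

*Step 2: the reaction kernels.* Define
$$
\tilde\kappa_i(t,s)=\varepsilon^2L_i(t,s)+\zeta_i(s)K_i(t,s),
$$
where $\zeta_i(s)=0$ for $s\ge T-\delta$, and otherwise
$$
\zeta_i(s)=-\frac{\phi^j(s)/F_j+\varepsilon^2\int_s^TL_i(t,s)\bar u^j_\phi(t)\,dt}{\int_s^TK_i(t,s)\bar u^j_\phi(t)\,dt}.
$$
By Step 1 and (3.10), the function $(T-s)\zeta_i(s)$ is bounded by $C(c_0+\varepsilon^2)$, and is Lipschitz in $\kappa$ with a constant of the same size. The same is then true of $\tilde\kappa_i$.

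For small $c_0$ and $\varepsilon_0$, the map $\kappa\mapsto\tilde\kappa$ is thus a contraction of the ball $\|\kappa\|_\infty\le\rho$. Let $\kappa^\circ$ be its fixed point, and evaluate all the objects above at $\kappa^\circ$. The bounded kernels
$$
\beta^\circ_i(\cdot,s)=\varepsilon\,\mathcal B^i_sH_s+\varepsilon^{-1}\zeta_i(s)\chi_i(\cdot,s)
$$
satisfy $\kappa_i^\circ(t,s)=\varepsilon\int_s^t\beta^\circ_i(r,s)\,dr$. By the choice of $\zeta_i$,
$$
-F_j(\kappa_i^\circ)^*\bar u^j_\phi=\phi^j\quad\text{on }[0,T-\delta). \tag{3.11}
$$

*Step 3: data for which $\beta^\circ$ is a solution.* Prescribe the response of team $j$ to its own noise by
$$
\mu^{j,j}(r,s)=\varepsilon^{-2}\delta^{-2}\zeta_i(s)H_{T-\delta}(r),\qquad\bar u^{j,j}=0 .
$$
Then $m^{j,j}(\cdot,s)=H_s+\int\mu^{j,j}(r,s)H_r\,dr$. Let $Y^{i,j}(\cdot,s)$ be the solution of (3.8) with $m=\varepsilon m^{j,j}(\cdot,s)$. This is exactly (2.6) for $k\neq i$.

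For $r\ge T-\delta$ we have $\beta_i^\circ(\cdot,r)=\varepsilon\mathcal B^i_rH_r$. Therefore
$$
(\mu^{i,j}-\beta_i^\circ\mu^{j,j})(\cdot,s)=\varepsilon\mathcal B^i_sH_s+\varepsilon\int\mu^{j,j}(r,s)\big(\mathcal B^i_sH_r-\mathcal B^i_rH_r\big)dr=\beta^\circ_i(\cdot,s),
$$
which is (2.7). The remaining equations in (2.6) hold if we define
$$
d^\circ_j(\cdot,s)=(\mu^{j,j}(\cdot,s),0)-\mathcal S^j_s\big(\varepsilon F_jm^{i,j}(\cdot,s),0\big).
$$
These data are bounded, so $d^\circ\in L^2(\Delta)^4$.

*Step 4: realization by a noise.* Both sides of (3.11) are $O(\delta)$ on $[T-\delta,T]$. Thus the path $(x_\phi,u_\phi)$ satisfies (2.8) for $\kappa^\circ$, up to an error $O(\delta)$. Since $\|\mathcal T_0\|\le\frac12$, the exact solution of (2.8) yields, through (2.3), controls with $\|u^{i,0}-u^i_\phi\|_{L^2}\le C\delta$. Choose $\delta$ so that $(C\delta)^2<\eta/4$.

By Theorem 3.2, we can choose $g_1,g_2$ with $(d_1[g_1],d_2[g_2])$ arbitrarily close to $d^\circ$. By Lemma 2.1 and Proposition 2.1, Problem 1.1 then has exactly one solution for all $\sigma_1,\sigma_2>0$, and we may arrange that $\|u^{i,0}-u^i_\phi\|_{L^2}^2<\eta/2$. Finally, (2.5) gives
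$$
\mathbb E\int_0^T\|u^i_t-u^i_\phi(t)\|^2dt=\|u^{i,0}-u^i_\phi\|_{L^2}^2+\sum_{k=1}^2\sigma_k^2\|u^{i,k}\|_{L^2}^2 .
$$
The kernels do not depend on $\sigma_1,\sigma_2$, so the right side is less than $\eta$ for small intensities. ∎

*Proof of Theorem 3.1(ii).* The costs are continuous in the controls and the intensities. By part (i), it suffices to approximate $(V^1,V^2)$ by noise-free costs of paths $u_\phi$ with $|\phi^i(t)|\le c_0(T-t)$. We work without noise and put $\vartheta=(c_1+\varepsilon_0)^{1/2}$, which will be taken small.

Both costs are convex and continuous, and their sum is coercive. Hence $J^1+J^2$ has a minimizer $(x,u)$ subject to $J^1\le V^1$ and $J^2\le V^2$. It is Pareto optimal. By separation, it minimizes $p_1J^1+p_2J^2$ without constraints, for some $p_1,p_2\ge0$ with $p_1+p_2=1$. Varying $x^i$ with $x^j$ fixed gives
$$
p_i\Lambda_i(x^i,u^i)+p_j\psi^j\mathbf 1=0,\qquad\psi^j(t)=-\varepsilon F_j\int_t^T\bar u^j\,dr. \tag{3.12}
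$$

The controls are bounded in $L^2$, so removing the coupling changes their costs by $O(|\varepsilon|)$. Strong convexity of the uncoupled problems gives
$$
J^i(u)\ge J^i_\circ-C|\varepsilon|,\qquad\|u^i-u^i_\circ\|_{L^2}\le C\vartheta .
$$
Since $\Lambda_i$ vanishes at the uncoupled optimum, $\|\Lambda_i(x^i,u^i)\|_{L^2}\le C\vartheta$. By (H2), $\|\psi^j\|_{L^2}\ge c|\varepsilon|$ for small $\vartheta$. So (3.12) gives $p_j|\varepsilon|\le C\vartheta p_i$, and in particular both weights are positive.

Thus $u=u_\phi$ with $\phi^i=(p_j/p_i)\psi^j$, and
$$
|\phi^i(t)|\le C\vartheta\int_t^T|\bar u^j|\,dr .
$$
This first shows that $\phi$ is bounded. Then $u$ is bounded by (3.1), and so $|\phi^i(t)|\le C\vartheta(T-t)$.

It remains to raise the costs from $J^i(u)$ to $V^i$. Choose $n_i\ge0$ with $n_i^2T^3/12=V^i-J^i(u)$, so that $n_i\le C\vartheta$. Put
$$
\phi^i_N(t)=\phi^i(t)+n_i(T-t)\sin Nt .
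$$
For small $\vartheta$ we have $|\phi^i_N(t)|\le c_0(T-t)$.

As $N\to\infty$, $\phi_N\to\phi$ weakly, so the means converge pointwise and boundedly. By (2.3) and the Riemann–Lebesgue lemma, $x_{\phi_N}\to x$ pointwise and boundedly, and
$$
u^i_{\phi_N}=u^i-n_i(T-t)\sin(Nt)\mathbf 1+o(1)\quad\text{in }L^2(0,T;\mathcal H).
$$
Hence $J^i(u_{\phi_N})\to J^i(u)+n_i^2T^3/12=V^i$. ∎

## 4 Conclusions and future work

When weakly coupled graphon teams see only each other's means, the main eigenvalues govern how much the noise matters. With regular graphons, the feedback equilibrium of [1] is the unique affine equilibrium for all the covariances considered here. With infinitely many main eigenvalues, and under (H1)–(H3), a vanishing rank-one noise can select approximately any feasible cost pair near the uncoupled costs.

Our uniqueness statements concern affine strategies, although deviations are unrestricted. We do not know whether nonlinear equilibria also exist. It remains to extend Theorem 3.1 to covariances of higher rank, nonzero cross weights and strong coupling, and to determine the selectable costs for irregular graphons with finitely many main eigenvalues.

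## References

[1] D. Xu, Z. Gou and N. Huang, Linear-quadratic stochastic nonzero-sum differential games between graphon teams, arXiv:2506.11468, 2025.

[2] T. Başar, Informationally nonunique equilibrium solutions in differential games, *SIAM J. Control Optim.* 15 (1977), 636–660.

[3] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.

[4] T. Başar and R. Srikant, Stochastic differential games with weak spatial and strong informational coupling, *Elektrik* 1 (1993), no. 1.

[5] D. Fudenberg and J. Tirole, A "signal-jamming" theory of predation, *RAND J. Econ.* 17 (1986), 366–376.

[6] D. Vasal and A. Anastasopoulos, Signaling equilibria for dynamic LQG games with asymmetric information, arXiv:1606.04960, 2016.

[7] S. Babichenko, Forecasting and manipulating the forecasts of others, arXiv:2603.12140, 2026.

[8] D. Fudenberg and E. Maskin, The folk theorem in repeated games with discounting or with incomplete information, *Econometrica* 54 (1986), 533–554.

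[9] J. Weinstein and M. Yildiz, A structure theorem for rationalizability with application to robust predictions of refinements, *Econometrica* 75 (2007), 365–400.

[10] P. Rowlinson, The main eigenvalues of a graph: a survey, *Appl. Anal. Discrete Math.* 1 (2007).

[11] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.
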